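# The Limits of Identifying Total Demand from Fare-Class Sales, with Implications for Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Haultfœuille, Wang, Février and Wilner (2022) identify price elasticities from sales by fare class, but only bound the level of demand. We determine how far these bounds can be improved, for a fixed price grid and known elasticities and relative demand parameters. Without a capacity constraint, the level is point identified. With capacity $C$ and their gamma demand shocks, it can be bounded on both sides without any optimality condition on the seller. Point identification can nevertheless fail at every $C$ as soon as prices vary. Our main result takes demand proportional to $C$ and goods that share the same fares, the last two being distinct. In the worst case over pricing rules and arrival profiles, which may depend on the demand shocks, the sharp identified set has logarithmic radius $\rho^{C+o(C)}$. The constant $\rho\in(0,1)$ solves an obstacle problem that involves only the fare grid. If $\kappa$ is the ratio of the purchase rates at the lowest and highest fares, then $1-\rho$ is of order $\kappa^{-1/2}$ for increasing fares, but of order $\kappa^{-1}$ when the highest fare precedes the lowest.

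## 1 Introduction

Evaluating a pricing policy requires the level of demand as well as its elasticity. Under revenue management, the level is hard to measure. Records often give the number of tickets sold in each fare class, but not how long each class was open. Classes close in response to demand, and sales stop when capacity is reached.

D'Haultfœuille, Wang, Février and Wilner (2022, hereafter DWFW) study this situation in a Poisson model with two goods, such as two destinations of a train. They point identify the elasticities and the relative demand for the two goods. Because fare classes stay open for random lengths of time, they obtain only bounds on total demand, even with unlimited capacity. With limited capacity, they leave open whether the demand model alone yields an upper bound, and they use a weak optimality condition on the seller instead. Their main counterfactual revenues are then estimated by intervals whose endpoints differ by about 9%.

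This article asks how much of this ambiguity is unavoidable. We keep the model of DWFW, fix the price grid, and treat as known the parameters that they point identify.

We first show that random period lengths are harmless on their own. Without censoring, a price-weighted count of sales is unbiased for total demand, and the whole distribution of the demand shocks is identified. With capacity $C$ and gamma shocks, a related statistic gives finite bounds on both sides. When demand is proportional to $C$, these bounds approach each other exponentially fast, uniformly over pricing rules.

Our main contribution is to find the limit of such improvements. For every finite capacity and every nonconstant grid, we construct different levels of demand that generate exactly the same distribution of the data. When the two goods share the same fares and the last two fares differ, we determine how far apart such levels can be. Their largest logarithmic distance is $\rho^{C+o(C)}$, where $\rho$ depends only on the ordered list of fares and on the elasticity. No method can guarantee a smaller error, whatever the number of markets observed. These negative results are worst-case statements. They use the freedom, which the model allows, to let the arrival profile depend on the demand shocks.

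The constant $\rho$ is explicit for two fares, and it is sensitive to the order of the fares. For wide price ranges, a ban on markdowns, like the one in force at the railway studied by DWFW, improves the rate of identification. Their weak optimality condition does not.

**Related Literature.** The statistics behind our positive results are classical. The weighted count is a version of the estimator of Aalen (1978), in the spirit of Horvitz and Thompson (1952). The product statistic comes from the exponential martingale of a point process (Brémaud, 1981).

Fares that respond to past sales are a form of feedback. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to feedback in panel models. Bonhomme, Dano and Graham (2023) show, for binary choice, that the absence of such moments implies a failure of point identification. Our qualitative non-identification argument follows their logic. They also find numerically that identified sets shrink quickly with the number of periods. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) prove exponential upper bounds on the length of identified sets for average effects in panels. In our setting, we obtain the exact exponent, with a matching lower bound.

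Among recent studies of censored sales, Chen, Jin and Qin (2026) derive sharp identified sets when stocking decisions are informative about demand. Wang, Jiang and Chen (2026) identify a common Poisson arrival rate with unobserved stockout dates. Our problem differs in that prices follow an unknown adaptive rule. We know of no earlier improvement on the bounds of DWFW, and of no lower bound for their model.

Finally, our construction solves a division problem for holomorphic functions by correcting a smooth solution with an $L^2$ estimate. This technique is due to Hörmander (1967).

Section 2 presents the identification results and Section 3 their implications. All proofs are in the appendix.

## 2 Identification of total demand

### 2.1 Intuition behind the results

Take a single good with elasticity $\varepsilon$, and write $x=p^\varepsilon$ for a price $p$. Total demand $\xi$ can be viewed as a stock that runs down over the booking period. At fare $x$, each sale uses up an exponentially distributed amount of this stock, with mean $x$. If $n_k$ units are sold at fare $x_k$, then $\sum_kx_kn_k$ measures the stock without bias, however the dates of the price changes were chosen.

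A sell-out leaves an unknown part of the stock unused. It is then better to use the product $\prod_k(1-ux_k)^{n_k}$, whose mean without censoring is $e^{-u\xi}$. For a suitable $u$, every factor has modulus below one. A sold-out market has $C$ such factors, so its contribution is exponentially small.

With a single fare, $u=1/x$ removes sold-out markets altogether. With several fares, no $u$ cancels all the factors. The question is whether another statistic does better, and by how much.

### 2.2 Setup and main assumptions

We consider markets with the same observed characteristics and the same price grid, and omit the market index. Goods $d\in\{a,b\}$ are sold over $[0,1]$ in $K\ge2$ successive periods, at prices $p_{dk}$. Sales stop once $C\le\infty$ units have been sold in total. The elasticities $\varepsilon_d>1$ are known, and we call $x_{dk}=p_{dk}^{\varepsilon_d}$ the *fares*. Let
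$$\kappa=\max_{d}\ \frac{\max_kx_{dk}}{\min_kx_{dk}}.$$
The following assumptions are Assumptions 1–3 of DWFW for such a group of markets.

**Assumption 1 (Demand).** *Given $\xi=(\xi_a,\xi_b)$ and a continuous, strictly positive density $s$ on $[0,1]$, consumers of the two goods arrive according to independent Poisson processes. Their intensities in date and valuation are $\xi_ds(t)\varepsilon_dp^{-1-\varepsilon_d}$.*

Thus good $d$ sells at rate $\xi_ds(t)/x_{dk}$ in period $k$. The distribution of the arrival profile $s$ given $\xi$ is unrestricted.

**Assumption 2 (Prices and data).** *Period $k$ is $(\tau_{k-1},\tau_k]$, where $0=\tau_0\le\dots\le\tau_K=1$ are stopping times of the process of total sales. Only the numbers $n_{dk}$ of units of good $d$ sold in period $k$ are observed.*

A period may be empty, as when a fare class is never opened. We write $n_k=n_{ak}+n_{bk}$ and $N=\sum_kn_k$.

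**Assumption 3 (Shocks).** *$\xi_d=g\,c_d\,\eta_d$, where $\eta_a,\eta_b$ are independent and $\eta_d\sim\Gamma(\lambda_d,1)$.*

The positive constants $c_d$ and $\lambda_d$ are known, and $\lambda=\lambda_a+\lambda_b$. Theorems 2.1 and 2.2 of DWFW give conditions that identify them, together with the elasticities. Our target is the *level* $g>0$, which DWFW denote by $g_0(W_m)$.

A *structure* consists of a level, a distribution of $s$ given $\xi$, and stopping times, all satisfying Assumptions 1–3. Two levels are *confounded* if two structures with these levels generate the same distribution of $(n_{dk})$. We study
$$\omega_C(g)=\sup\big\{|\ln(\tilde g/g)|:\ \tilde g\text{ and }g\text{ are confounded}\big\}.$$
This is the largest logarithmic radius that the sharp identified set can have around the true level $g$.

### 2.3 Identification results

#### 2.3.1 Uncensored demand

For $u=(u_a,u_b)\in\mathbb C^2$, let $u\cdot\xi=u_a\xi_a+u_b\xi_b$ and
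$$H(u)=\prod_{d,k}(1-u_dx_{dk})^{n_{dk}}.$$

**Theorem 2.1.** *Under Assumptions 1 and 2 with $C=\infty$,*
$$\mathbb E[H(u)\mid\xi]=e^{-u\cdot\xi},\qquad \mathbb E\Big[\sum_kx_{dk}n_{dk}\,\Big|\,\xi\Big]=\xi_d .$$
*Hence the distribution of $\xi$ is identified. If Assumption 3 also holds, then $g=\mathbb E[\sum_kx_{dk}n_{dk}]/(c_d\lambda_d)$.*

The bounds in Theorem 2.3 of DWFW can therefore be replaced by a single moment equality.

#### 2.3.2 Censored demand

Let $L_g(u)=\prod_d(1+gc_du_d)^{-\lambda_d}$ be the Laplace transform of $\xi$. For real $u$, let $H^\pm(u)$ be the positive and negative parts of $H(u)$.

**Theorem 2.2.** *Under Assumptions 1–3 with $1\le C<\infty$, the following hold.*

1. *For all $u_a,u_b>0$,*
$$-\mathbb E[H^-(u);N=C]\ \le\ L_g(u)-\mathbb E[H(u);N<C]\ \le\ \mathbb E[H^+(u);N=C].\tag{1}$$
*If $u_d<1/\max_kx_{dk}$ for both goods, (1) gives a positive lower bound and a finite upper bound on $g$.*
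2. *For each $\gamma>0$, there is a constant $A$ such that, for all large $C$,*
$$\omega_C(\gamma C)\le A\,C^\lambda\Big(\frac{\kappa-1}{\kappa+1}\Big)^C.$$
3. *If $\kappa>1$, then for every $C$ and $g$ there is a structure with level $g$ whose identified set contains an open interval around $g$.*

Part 1 answers the question left open in Section 2.3.3 of DWFW. Part 3 shows that Theorem 2.1 has no exact counterpart under censoring, even when relative prices vary.

#### 2.3.3 The exact rate

We now suppose that fares are *common*: $\varepsilon_a=\varepsilon_b=\varepsilon$ and $x_{ak}=x_{bk}=x_k$. In the baseline specification of DWFW, this describes the Marseille and Mulhouse routes, whose elasticity is learned from the other routes.

Let $\mathbb H=\{u\in\mathbb C:\operatorname{Re}u>0\}$ and $w_k(u)=1-ux_k$. A *chain* is a sequence of continuous functions $\theta_1,\dots,\theta_K:\mathbb H\to[0,1]$ such that each $\ln\theta_k$ is subharmonic or identically $-\infty$, and
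$$\theta_k\le\max\{|w_k|,\theta_{k+1}\}\quad(k=1,\dots,K),\qquad\theta_{K+1}:=0.\tag{2}$$
Define
$$\rho=\rho(x_1,\dots,x_K)=\sup\{\beta:\text{ some chain has }\theta_1\equiv\beta\}.$$
This is an obstacle problem solved backwards through the fare classes. It does not involve capacity, the shocks or the pricing rule.

**Theorem 2.3.** *Suppose that Assumptions 1–3 hold, fares are common and $x_{K-1}\ne x_K$. Then $0<\rho<1$ and, for every $\gamma>0$,*
$$\lim_{C\to\infty}\omega_C(\gamma C)^{1/C}=\rho .$$
*Moreover, $\omega_C(\gamma C)\le AC^\lambda\rho^C$ for some constant $A$ and all large $C$.*

To interpret (2), take two structures that generate the same data. Compare the Laplace transforms of the demand that remains when period $k$ opens with $m$ units unsold. Their normalized difference is at most $\theta_k^m$. Each unit is either sold in period $k$, which contributes a factor $|w_k|$, or passed on, which contributes a factor $\theta_{k+1}$. The harder part of the theorem is the converse: every chain can be realized, up to a factor $e^{o(C)}$, by two structures with identical data.

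## 3 Implications for revenue management

### 3.1 The role of the order of fares

**Theorem 3.1.** *Suppose that fares are common and $\kappa>1$.*

1. *If $K=2$ and $\ell=x_1/x_2$, then $\rho=\big|1+\ell/2-\sqrt{2\ell+\ell^2/4}\,\big|$.*
2. *If $x_1\le\dots\le x_K$, then, for every $K$,*
$$1-\sqrt{2/\kappa}\ \le\ \rho\ \le\ \exp\Big(-\frac3{8\sqrt\kappa}\Big).$$
3. *If the highest fare precedes the lowest, then $\rho\ge1-4/\kappa$.*
4. *For every grid, $\rho\le(\kappa-1)/(\kappa+1)$. For grids that alternate between two fares, $\rho$ tends to this bound as $K\to\infty$.*

By part 4, the base of the exponential in Theorem 2.2 is the best one that depends only on $\kappa$. By parts 2–4, $1-\rho$ is of order $\kappa^{-1/2}$ for increasing fares, and of order $\kappa^{-1}$ when the grid allows a full markdown.

For illustration, DWFW report an elasticity of 4.04, and average minimal and maximal prices of €19.0 and €70.5 on the Marseille route. A grid with these extremes has $\kappa\approx200$, which gives the following values.

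| Grid with $\kappa=200$ | $\rho$ |
|---|---|
| Two increasing fares | 0.902 |
| Any number of increasing fares | at most 0.974 |
| Two decreasing fares | 0.980 |
| Supremum over all grids | 0.990 |

These are asymptotic rates. The factor $C^\lambda$ is large at realistic capacities, so the table does not give the width of the identified set in their application. With data, one would compute (1) directly.

### 3.2 Counterfactual revenues and supply-side conditions

DWFW show that optimal revenues, when prices are not tied to the observed grid, are proportional to $g^{1/\varepsilon}$. The worst-case logarithmic radius of their identified set is thus $\omega_C(g)/\varepsilon$.

Their Assumption 4 (weak optimality) requires expected revenue to be at least that of any single fare of the grid, with the best seat quotas for the two goods. This condition does not improve the exponent.

**Theorem 3.2.** *Under the conditions of Theorem 2.3, its conclusions remain true if only structures satisfying weak optimality are allowed in the definition of $\omega_C$.*

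## 4 Conclusion

In the model of DWFW, it is censoring that prevents the point identification of total demand. Under gamma shocks, the resulting ambiguity is exponentially small in capacity. For common fares, its exact worst-case rate is determined by the grid.

Two questions remain open. We have not found the exact exponent when relative prices vary, although Theorem 2.2 applies to that case. Nor do we know how much is gained if the arrival profile is known to be independent of the shocks. We also stress that the exponential upper bounds draw their information from markets with low demand, so they rely on the lower tail of the gamma distribution.

# Appendix

## A Proofs

The letter $A$ denotes constants that may change from line to line. They never depend on $C$ or on the structures being compared. We write $\hat f(u)=\int_0^\infty e^{-ur}f(r)\,dr$.

### A.1 Theorem 2.1

Let $S(t)=\int_0^ts$, and let $T$ be the sell-out date, with $T=1$ if there is none. Let $\Xi_k=\xi\,(1-S(\tau_k\wedge T))$ be the demand remaining after period $k$. Let $\mathcal F_t$ be generated by $\xi$, $s$ and the sales up to $t$, and let $N_d(t)$ count the sales of good $d$.

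For $t\in[\tau_{k-1},\tau_k]$, set
$$M_t=e^{-(u\cdot\xi)(1-S(t\wedge T))}\prod_d(1-u_dx_{dk})^{N_d(t)-N_d(\tau_{k-1})}.$$
Then
$$dM_t=-M_{t-}\sum_du_dx_{dk}\Big(dN_d(t)-1\{t\le T\}\frac{\xi_ds(t)}{x_{dk}}\,dt\Big).$$
The terms in parentheses are martingale increments. Given $(\xi,s)$, $|M|$ is at most exponential in $N$, and $N$ is dominated by a Poisson variable. Optional stopping therefore gives
$$\mathbb E\Big[\prod_d(1-u_dx_{dk})^{n_{dk}}\,e^{-u\cdot\Xi_k}\,\Big|\,\mathcal F_{\tau_{k-1}}\Big]=e^{-u\cdot\Xi_{k-1}}.\tag{3}$$
Iterating over $k$, we obtain, for any $C\le\infty$,
$$\mathbb E\big[H(u)e^{-u\cdot\Xi_K}\mid\xi\big]=e^{-u\cdot\xi}.\tag{4}$$

If $C=\infty$, then $\Xi_K=0$, which gives the first identity. Differentiating it at $u=0$ gives the second. For small $u_a,u_b>0$ we have $|H(u)|\le1$, so $\mathbb E[H(u)]$ identifies the Laplace transform of $\xi$ on an open set. This determines the distribution of $\xi$. ∎

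### A.2 Theorem 2.2

#### A.2.1 Parts 1 and 2

For positive $u$, the factor $e^{-u\cdot\Xi_K}$ in (4) equals one if $N<C$ and lies in $[0,1]$ otherwise. This proves (1).

If $u_d<1/\max_kx_{dk}$, then $0<H\le1$, with $H=1$ only when $N=0$. Thus
$$0<\mathbb E[H;N<C]\le L_g(u)\le\mathbb E[H]<1.$$
Since $L_g(u)$ decreases from 1 to 0 as $g$ ranges over $(0,\infty)$, part 1 follows.

For part 2, take $u_d=2/(\min_kx_{dk}+\max_kx_{dk})$ and $\beta=(\kappa-1)/(\kappa+1)$. Then $|H(u)|\le\beta^C$ on $\{N=C\}$. By (1), confounded levels satisfy $|L_g(u)-L_{\tilde g}(u)|\le\beta^C$. The next lemma concludes.

**Lemma A.1.** *Fix $\gamma>0$, $\bar\beta<1$ and a compact set $\mathcal U\subset\mathbb H^2$, and let $g=\gamma C$. For large $C$, if $|L_g(u)-L_{\tilde g}(u)|\le2\beta^C$ for some $u\in\mathcal U$ and $\beta\le\bar\beta$, then $|\ln(\tilde g/g)|\le AC^\lambda\beta^C$.*

**Proof.** On $\mathcal U$ we have $|L_g|\ge C^{-\lambda}/A$. Hence $\ln|L_{\tilde g}(u)|$ and $\ln|L_g(u)|$ differ by at most $AC^\lambda\beta^C=o(1)$. Moreover,
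$$\frac{d}{dy}\ln|L_{e^y}(u)|=-\sum_d\lambda_d\operatorname{Re}\frac{e^yc_du_d}{1+e^yc_du_d}.$$
This derivative is always negative. For large $C$, it is below $-\lambda/2$ on $y\ge\ln g-1$. The result follows. ∎

#### A.2.2 Part 3

We use an auxiliary class of pricing rules, defined with $s\equiv1$. An *informed rule* chooses the period in which the first unit is offered. After each sale, it chooses the same or a later period for the next unit. Its choices are measurable functions of $\xi$, an independent uniform variable $U$, and the dates of past sales. They do not depend on which goods were sold.

For a finite measure $\mu$ on $(0,\infty)^2$, let $\mathcal L(\mu)$ be the set of vectors $\int\Pr((n_{dk})=\cdot\mid\xi)\,\mu(d\xi)$ generated by informed rules. It lies in a finite-dimensional space. By randomization, it is convex and
$$\mathcal L(\mu)+\mathcal L(\tilde\mu)\subset\mathcal L(\mu+\tilde\mu).\tag{5}$$
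Let $\mu_g$ be the distribution of $\xi$ at level $g$. The following lemmas, proved in A.2.3, assume $\kappa>1$ and $C<\infty$.

**Lemma A.2.** *There is an affine space $\mathcal A$, with direction $V$, that contains the distribution of the counts under every structure and every informed rule, at every level. If $\mu$ has a positive density, then $\mathcal L(\mu)-\mathcal L(\mu)$ spans $V$.*

**Lemma A.3.** *Every point in the interior of $\mathcal L(\mu_g)$, relative to $\mathcal A$, is generated by a structure with level $g$.*

By Lemma A.2, $\mathcal L(\mu_g)$ contains a simplex of full dimension in $\mathcal A$. Let $P$ be an interior point of this simplex. Keep the rules that generate its vertices and replace $g$ by $\tilde g$. The vertices stay in $\mathcal A$, and they move continuously because $\mu_{\tilde g}$ is continuous in total variation. Hence $P$ is interior to $\mathcal L(\mu_{\tilde g})$ for all $\tilde g$ near $g$. Lemma A.3 gives part 3. ∎

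#### A.2.3 Two key lemmas

**Proof of Lemma A.2.** Write $\xi=r(q,1-q)$. The distribution of $q$ does not depend on $g$. In period $k$, total sales occur at rate $rs(t)y_k(q)$, where $y_k(q)=q/x_{ak}+(1-q)/x_{bk}$.

Given $\xi$, $s$, $U$ and the process of total sales, the goods attached to the sales are independent, with probabilities that depend only on $q$ and the period. So for any function $\phi$ of the counts,
$$\mathbb E[\phi\mid\xi,n_1,\dots,n_K]=\bar\phi_q(n_1,\dots,n_K),$$
where $\bar\phi_q$ is the same for all structures and informed rules.

Let $V^\perp$ be the space of functions $\phi$ such that $\bar\phi_q$ is constant for almost every $q$. The mean of such a function depends only on the distribution of $q$. This proves the first claim, and shows that $\mathcal L(\mu)-\mathcal L(\mu)\subset V$.

Conversely, suppose that $\phi$ has the same integral against all elements of $\mathcal L(\mu)$. Consider the finitely many *schedules* that fix in advance the period in which each unit is offered. An informed rule can choose among them as a function of $\xi$. Hence $\mathbb E[\phi\mid\xi]$ is the same under all schedules almost everywhere, and by continuity everywhere. Call it $\Phi(r,q)$.

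Under the schedule that uses only period $k$, $\Phi(\cdot,q)$ is a constant plus $e^{-ry_k(q)}$ times a polynomial. Since $\kappa>1$, two of the $y_k(q)$ differ for all but at most one $q$. For these $q$, $\Phi(\cdot,q)$ must be a constant $\phi_0(q)$.

Now fix any schedule, and let $n^{(j)}$ be the vector of period totals after $j$ sales. Then
$$\sum_{j=0}^C\big[\bar\phi_q(n^{(j)})-\phi_0(q)\big]\Pr(N=j\mid r,q)=0\qquad\text{for all }r>0.$$
As $r\to0$, $\Pr(N=j\mid r,q)$ is of exact order $r^j$, so every bracket vanishes. Every vector of totals is an $n^{(j)}$ for some schedule. Hence $\phi\in V^\perp$. ∎

**Proof of Lemma A.3.** The idea is to let the date of the first sale reveal the information that the rule needs.

Call a rule *simple* if it depends on $(\xi,U)$ only through a signal with finitely many values. The decision of an informed rule after $j$ sales is a finite-valued measurable function of $(\xi,U)$ and $j$ dates. Under the distribution that the rule induces, this function can be approximated in probability by functions constant on the cells of a finite product partition. Replace any backward move of the approximation by staying in the current period. The resulting simple rule produces the same path as the original one with probability close to one. So simple rules generate a dense subset of $\mathcal L(\mu_g)$.

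An interior point $P$ is therefore interior to a full-dimensional simplex of $\mathcal A$ whose vertices $P^i$ come from simple rules. Each pair formed by a vertex and a signal value defines a rule that depends only on sale dates. Give each pair its own *window*, a subinterval of $(0,1)$. Choose the windows disjoint, and ordered so that the opening periods of their rules are nondecreasing.

Define one pricing rule as follows.

- Until the first sale, follow a fixed timetable that offers, during each window, the opening period of that window's rule.
- If the first sale falls in a window, follow that window's rule, with the window rescaled to $[0,1]$. Make no price change after the window ends.
- If the first sale falls outside all windows, make no further price change.

This rule satisfies Assumption 2.

For vertex $i$, draw $\xi\sim\mu_g$ and $U$, and let $s$ be uniform on the window of the resulting signal. The counts then have distribution $P^i$. Now replace the uniform densities by continuous, strictly positive densities that are close to them in $L^1$. The process of consumers willing to pay the lowest price changes little in total variation. We thus obtain structures whose distributions $\tilde P^i$ are arbitrarily close to $P^i$.

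By Lemma A.2, $\tilde P^i\in\mathcal A$. So $P$ is a convex combination of the $\tilde P^i$. These structures share the same level and stopping times. Mixing their distributions of $s$ given $\xi$ yields a structure that generates $P$ exactly. ∎

### A.3 Theorem 2.3

By (2), $\theta_1\le\max_k|w_k|$. Evaluating this at $u=2/(\min_kx_k+\max_kx_k)$ gives
$$\rho\le(\kappa-1)/(\kappa+1)<1.\tag{6}$$
Next, let $B(u)=w_K(u)/(1+ux_K)$ and $\beta_*=\inf_{\mathbb H}\max\{|w_{K-1}|,|B|\}$. Since $x_{K-1}\ne x_K$, we have $0<\beta_*<1$. The sequence $(\beta_*,\dots,\beta_*,|B|)$ is a chain, so $\rho>0$.

A *history for period $k$* is a vector $h=(n_1,\dots,n_{k-1})$ of period totals. It leaves $m=m(h)=C-\sum_{i<k}n_i$ units unsold. The history for period 1 is denoted by $\emptyset$, and $(h,j)$ denotes $h$ followed by $n_k=j$.

#### A.3.1 Upper bound

Take two structures, with levels $g=\gamma C$ and $\tilde g$, that generate the same distribution $P$. Let $R_k$ be the sum of the coordinates of $\Xi_k$. For a history $h$ for period $k\le K+1$, define
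$$\Delta_h(u)=\mathbb E[e^{-uR_{k-1}};h]-\tilde{\mathbb E}[e^{-uR_{k-1}};h].$$
This function is holomorphic on $\mathbb H$, and $|\Delta_h|\le2P(h)$. For $k\le K$, (3) with $u_a=u_b=u$ gives
$$\Delta_h=\sum_{j=0}^mw_k^j\,\Delta_{h,j}.$$

Let $\theta_k$ be the maximum of $\big(|\Delta_h|/(2P(h))\big)^{1/m(h)}$ over the histories for period $k$ with $P(h)>0$ and $m(h)\ge1$. Each $\theta_k$ is continuous, at most one, and has a subharmonic logarithm unless it vanishes identically. Also $\theta_{K+1}=0$, because $R_K=0$ when $N<C$. With the convention $0^0=1$,
$$|\Delta_h|\le\sum_{j=0}^m2P(h,j)\,|w_k|^j\theta_{k+1}^{m-j}\le2P(h)\max\{|w_k|,\theta_{k+1}\}^m.\tag{7}$$
Hence $(\theta_1,\dots,\theta_K)$ is a chain.

Let $\rho<\beta\le(1+\rho)/2$. By the definition of $\rho$, $(\beta,\theta_2,\dots,\theta_K)$ is not a chain. So $\max\{|w_1(u)|,\theta_2(u)\}<\beta$ at some point $u$. This point lies in the fixed compact disc $\{|w_1|\le(1+\rho)/2\}\subset\mathbb H$. By (7) with $h=\emptyset$,
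$$|L_g(u,u)-L_{\tilde g}(u,u)|\le2\beta^C.$$
Applying Lemma A.1 and letting $\beta\downarrow\rho$ gives $\omega_C(\gamma C)\le AC^\lambda\rho^C$.

#### A.3.2 Lower bound

Fix $0<\beta<\rho$ and $\alpha>0$. We show that, for large $C$, the levels
$$g=\gamma C\quad\text{and}\quad\tilde g=ge^\delta,\qquad\text{where }\delta=\big(\beta e^{-(2K+2)\alpha}\big)^C,\tag{8}$$
are confounded. Letting $\beta\uparrow\rho$ and $\alpha\downarrow0$ then completes the proof. Constants may now depend on $\alpha$ and $\beta$.

**Step 1: extending a chain across the imaginary axis.** Take a chain with $\theta_1\equiv\beta$. For $k\ge2$, replace $\theta_k$ by its maximum with the $k$th term of $(\beta_*,\dots,\beta_*,|B|)$. The result is still a chain, and now $\max\{|w_k|,\theta_{k+1}\}\ge\beta_*$ for all $k<K$.

For small $\nu>0$, let $\Psi(u)=(1-\nu)u+\nu/x_K$. Then
$$w_k\circ\Psi=(1-\nu)w_k+\nu(1-x_k/x_K).$$
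Hence $|w_k\circ\Psi|\le|w_k|+A\nu$ and $|w_K\circ\Psi|\le|w_K|$. Moreover, $\Psi$ maps $\Omega=\{\operatorname{Re}u>-2\zeta\}$ into $\mathbb H$ if $\zeta>0$ is small enough.

Choose $\nu$ small, and then $\zeta\le\min\{1/4,\ \alpha/\max_kx_k\}$ small. Replace each $\theta_k$ by $\theta_k\circ\Psi$. The new functions are continuous on $\Omega$, at most one, and have subharmonic logarithms. They satisfy $\theta_1\equiv\beta$, $\theta_K\le|w_K|$ and
$$\max\{\theta_k,\beta_*\}\le e^\alpha\max\{|w_k|,\theta_{k+1}\}\quad\text{on }\Omega,\qquad k<K.\tag{9}$$

**Step 2: division.** Fix an integer $J\ge\lambda$. With integrals taken with respect to area, define
$$\|F\|_{k,m}^2=\int_\Omega|F|^2\,\theta_k^{-2m}\,|1+u|^{2J+6}.$$
The following lemma is proved in A.3.3.

**Lemma A.4.** *For each $k<K$ there is a compact set $\Sigma_k\subset\mathbb H$ with the following property. For $m\ge1$ and $F$ holomorphic on $\mathbb H$, there are functions $F_0,\dots,F_{m-1}$, holomorphic on $\Omega$ and linear in $F$, such that $F-\sum_{j<m}w_k^jF_j$ vanishes to order at least $m$ at $1/x_k$ and*
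$$\|F_j\|_{k+1,m-j}\le Ae^{2\alpha m}\,\|F1_{\Sigma_k}\|_{k,m}.$$
*The constant $A$ does not depend on $m$, $j$ or $F$.*

Condition on $q=\xi_a/(\xi_a+\xi_b)$. At level $g$, total demand $\xi_a+\xi_b$ then has a gamma density $f$, with shape $\lambda$ and scale $g/(q/c_a+(1-q)/c_b)$. Let $\tilde f$ be the corresponding density at level $\tilde g$, so that $\|\tilde f-f\|_1\le A\delta$. All estimates below are uniform in $q$.

From now on we consider only histories for periods $k\le K$ with $m\ge1$. Put $\sigma_\emptyset=\tilde f-f$ and $F_\emptyset(u)=\hat\sigma_\emptyset(u)/u$. Given $F_h$ for a period $k<K$, Lemma A.4 defines $F_{h,j}$ for $j<m(h)$. Since $\|F_\emptyset1_{\Sigma_1}\|_{1,C}\le A\delta\beta^{-C}$, (8) gives
$$\|F_h\|_{k,m}\le A\delta\beta^{-C}e^{2K\alpha C}=Ae^{-2\alpha C}\qquad(h\ne\emptyset).\tag{10}$$
When $k=K$, this norm is finite and $\theta_K\le|w_K|$. This forces $F_h$ to vanish to order at least $m$ at $1/x_K$.

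**Step 3: Laplace inversion.** Let $h\ne\emptyset$. Since $\theta_k\le1$, (10) and the mean value inequality on discs of radius $\zeta$ give
$$|uF_h(u)|\le Ae^{-2\alpha C}|1+u|^{-J-2}\qquad(\operatorname{Re}u\ge-\zeta).$$
The integral $\sigma_h(r)=(2\pi i)^{-1}\int_{\operatorname{Re}u=c}e^{ur}uF_h(u)\,du$ is therefore independent of $c\ge-\zeta$. It vanishes for $r<0$ and has Laplace transform $uF_h(u)$. Taking $c=-\zeta$ for $r\ge1$ and $c=1/r$ for $r<1$, we obtain
$$|\sigma_h(r)|\le Ae^{-2\alpha C}r^Je^{-\zeta r}.\tag{11}$$

Set $\sigma_{h,j}=0$ when $k=K$. For every history, including $\emptyset$,
$$\int\sigma_h=0,\qquad \hat\sigma_h-\sum_{j<m}w_k^j\hat\sigma_{h,j}\ \text{ vanishes to order at least }m\text{ at }1/x_k.\tag{12}$$
Taking real parts preserves (11) and (12), so we may assume that all the $\sigma_h$ are real.

**Step 4: two pricing rules.** Set $s\equiv1$, so that the demand remaining at date $t$ is $r=(\xi_a+\xi_b)(1-t)$. Suppose that $r$ has density $G$ when a unit is first offered at fare $x_k$. On the event that this unit sells, the demand remaining at the sale has density
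$$Q_kG(r)=\frac1{x_k}\int_0^\infty G(r+y)e^{-y/x_k}\,dy.$$
The mass of markets in which it does not sell is $\hat G(1/x_k)$. By Fubini's theorem,
$$\hat G=\hat G(1/x_k)+w_k\,\widehat{Q_kG}.\tag{13}$$

Let $f_0(r)=c_0C^{-\lambda}r^Je^{-\zeta r}$. For a small constant $c_0>0$ and large $C$, we have $2f_0\le\min\{f,\tilde f\}$. Moreover, $Q_kf_0\ge f_0/(1+\zeta x_k)\ge e^{-\alpha}f_0$. Define reference densities by
$$\bar G_\emptyset=f_0,\qquad\bar G_{h,j}=\frac1{3C}\,Q_k^j\bar G_h\quad(k<K).$$
Then $\bar G_h\ge(3C)^{-K}e^{-\alpha C}f_0$. By (11), $|\sigma_h|\le\bar G_h/2$ for all $h\ne\emptyset$ once $C$ is large.

Let $f_*=\min\{f,\tilde f\}-f_0$, which is positive. Define
$$G_\emptyset=f-f_*,\qquad G_h=\bar G_h\ \ (h\ne\emptyset),\qquad\tilde G_h=G_h+\sigma_h\ \ (\text{all }h),$$
and set $G_{h,j}=\tilde G_{h,j}=0$ when $k=K$. Note that $\tilde G_\emptyset=\tilde f-f_*$. Both $G_h$ and $\tilde G_h$ are at least $\bar G_h/2$. For $h\ne\emptyset$, both are at most $3\bar G_h/2$.

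We now build a rule under which $G_h$ is the density of remaining demand on entering period $k$ with history $h$. Put $I_0=G_h$ and $I_{j+1}=Q_k(I_j-G_{h,j})$. For $j<m$,
$$I_j-G_{h,j}=Q_k^jG_h-\sum_{i\le j}Q_k^{j-i}G_{h,i}\ \ge\ \Big(\frac12-\frac{j+1}{2C}\Big)Q_k^j\bar G_h\ \ge\ 0.$$
So $G_{h,j}(r)/I_j(r)\in[0,1]$. The rule closes period $k$ with this probability upon entering it (for $j=0$), or right after its $j$th sale. This is an informed rule. Starting from the density $G_\emptyset$, induction shows that $I_j$ is the density of remaining demand among the markets that reach the state $(h,j)$. The family $(\tilde G_h)$ defines a second informed rule in the same way.

**Step 5: the two rules generate the same data.** For $j<m$, let $\pi_{h,j}$ be the mass of markets that reach date 1 with period $k$ open, after history $h$ and $j$ sales in that period. The mass that sells out in period $k$ after history $h$ is $\hat I_m(0)$. These masses determine the distribution of $(n_1,\dots,n_K)$. Iterating (13) gives
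$$\hat G_h=\sum_{j<m}w_k^j\big(\hat G_{h,j}+\pi_{h,j}\big)+w_k^m\hat I_m.$$

Subtract this identity from its counterpart for the second rule. By (12), the polynomial $\sum_{j<m}(\tilde\pi_{h,j}-\pi_{h,j})w_k^j$ vanishes to order $m$ at $1/x_k$. Its degree is below $m$, so $\tilde\pi_{h,j}=\pi_{h,j}$ for all $j$. Evaluating the difference of the two identities at $u=0$ and using $\int\sigma_h=\int\sigma_{h,j}=0$ then shows that the sell-out masses also agree.

Given $q$ and the totals, the split between the goods is binomial under both rules. The functions $\sigma_h$ depend linearly and continuously on $\tilde f-f$, so the rules are measurable in $q$. The distribution of $q$ is the same at both levels. Let $\mu_*$ be the measure obtained by integrating $f_*$ against this distribution. We have found a vector
$$P_0\in\mathcal L(\mu_g-\mu_*)\cap\mathcal L(\mu_{\tilde g}-\mu_*).$$

Finally, let $P_*$ be any point in the relative interior of $\mathcal L(\mu_*)$. Since $\mu_*$ has a positive density, (5) and Lemma A.2 show that $P_0+P_*$ is interior to both $\mathcal L(\mu_g)$ and $\mathcal L(\mu_{\tilde g})$. By Lemma A.3, it is generated by a structure with level $g$ and by a structure with level $\tilde g$. ∎

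#### A.3.3 A key lemma

We use Theorem 4.4.2 of Hörmander (1990), in one complex variable. Let $\varphi$ be subharmonic on an open set $\Omega\subset\mathbb C$, and let $\int_\Omega|\psi|^2e^{-\varphi}<\infty$. Then the equation $\bar\partial v=\psi$ has a solution with
$$\int_\Omega|v|^2e^{-\varphi}(1+|u|^2)^{-2}\le\int_\Omega|\psi|^2e^{-\varphi}.\tag{14}$$
The solution that minimizes the left-hand side is linear in $\psi$.

**Proof of Lemma A.4.** Write $w=w_k$ and $\theta=\theta_{k+1}$. The set $\{|w|\le e^{-\alpha}\theta\}$ is compact. By (9), it is a neighborhood of $1/x_k$, and it lies in the open set $\{|w|<\theta\}\subset\{|w|<1\}\subset\mathbb H$.

Choose a smooth function $\chi$, with values in $[0,1]$, that equals one on the first set and has compact support $\Sigma_k\subset\{|w|<\theta\}$. By (9),
$$\theta\ge e^{-\alpha}\max\{\theta_k,\beta_*\}\ \text{ on }\Sigma_k,\qquad|w|\ge e^{-\alpha}\theta\ \text{ wherever }\bar\partial\chi\ne0.\tag{15}$$

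Let $v_0=\chi F$. For $1\le j\le m$, let $v_j$ be the minimal solution of
$$\bar\partial v_j=Fw^{-j}\,\bar\partial\chi$$
for the weight $e^{-\varphi}=\theta^{-2(m-j+1)}|1+u|^{2J+12}$. Here $\varphi$ is subharmonic, because $-1\notin\Omega$. By (15), wherever $\bar\partial\chi\neq0$,
$$|w|^{-j}\theta^{-(m-j+1)}\le e^{\alpha j}\theta^{-m-1}\le Ae^{2\alpha m}\theta_k^{-m}.$$
So the right-hand side of (14) is at most $Ae^{4\alpha m}\|F1_{\Sigma_k}\|_{k,m}^2$.

On $\Omega$, $|1+u|$ is comparable to $1+|u|$, and $\theta\le1$. Therefore
$$\|v_j\|_{k+1,m-j}+\|wv_j\|_{k+1,m-j+1}\le Ae^{2\alpha m}\|F1_{\Sigma_k}\|_{k,m}\qquad(1\le j\le m).$$
By (15), the same bound holds for $\|v_0\|_{k+1,m}$.

Set $F_j=v_j-wv_{j+1}$ for $0\le j<m$. Then $\bar\partial F_j=0$, so $F_j$ is holomorphic on $\Omega$, and it satisfies the required bound. The sum telescopes:
$$\sum_{j<m}w^jF_j=\chi F-w^mv_m.$$
Near $1/x_k$, $\chi=1$ and $v_m$ is holomorphic. Hence $F-\sum_{j<m}w^jF_j=w^mv_m$ vanishes there to order at least $m$. ∎

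### A.4 Theorem 3.1

Inserting a period into a grid cannot decrease $\rho$: a chain is extended by taking $\theta_k=\theta_{k+1}$ at the new position. In particular,
$$\rho(x_1,\dots,x_K)\ge\rho(x_i,x_j)\qquad\text{for }i<j.\tag{16}$$

**Part 1.** In any chain, $\theta_2\le\min\{1,|w_2|\}$. Hence $\ln\theta_2-\ln|B|$ is subharmonic and bounded above on $\mathbb H\setminus\{1/x_2\}$. Its upper limits on the imaginary axis and at infinity are nonpositive. The extended maximum principle gives $\theta_2\le|B|$. Since $|B|$ is itself admissible,
$$\rho=\inf_{\mathbb H}\max\{|w_1|,|B|\}.$$

Neither modulus increases when $u$ is replaced by $\operatorname{Re}u$. The infimum is thus attained between $1/x_1$ and $1/x_2$, at the point where the two moduli are equal. With $y=ux_1$, this condition reads $(1-y)(\ell+y)=y-\ell$, or
$$y^2=\ell(2-y).\tag{17}$$
The positive root gives $\rho=|1-y|$, which is the stated formula.

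**Lower bounds in parts 2 and 3.** If $\ell=1/\kappa$, (17) gives $y\le\sqrt{2/\kappa}$. If $\ell=\kappa$, it gives $y<2$ and $2-y\le4/\kappa$. Both bounds now follow from (16).

**Upper bound in part 2.** Rescaling $u$, we may assume that $x_K=1$ and $x_1=1/\kappa$. Let
$$z=u-\tfrac12,\qquad r_k^2=\frac1{x_k}-\frac14,\qquad D_k=\{\operatorname{Re}z\ge0,\ |z|\ge r_k\},\qquad\psi=-\frac38\operatorname{Re}\frac1z.$$
Because fares are nondecreasing, $D_k\subset D_{k+1}$.

On the arc $\{|z|=r_k,\ \operatorname{Re}z\ge0\}$, we have $|w_k|^2=1-x_k(2-x_k)\operatorname{Re}z$. Therefore, on this arc,
$$\ln|w_k|\le-\Big(1-\frac{x_k}2\Big)\Big(1-\frac{x_k}4\Big)\operatorname{Re}\frac1z\le\psi.$$

We show by backward induction that every chain satisfies $\ln\theta_k\le\psi$ on $D_k$. On the arc, this follows from (2), the last display and the induction hypothesis (or $\theta_{K+1}=0$). On the line $\operatorname{Re}z=0$ and at infinity, $\psi=0\ge\ln\theta_k$. Since $\psi$ is harmonic, the maximum principle completes the induction.

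At $z=r_1\le\sqrt\kappa$, we obtain $\ln\theta_1\le-3/(8\sqrt\kappa)$, as required.

**Part 4.** The inequality is (6), whose proof applies to every grid. For the limit, consider an alternating grid and fix $0<\beta<(\kappa-1)/(\kappa+1)$. The discs $\mathcal D_k=\{|w_k|\le\beta\}$ then alternate between two disjoint compact discs in $\mathbb H$.

Let $\psi_k$ be the harmonic measure of $\mathcal D_k$ in $\mathbb H$, extended by one on $\mathcal D_k$. It is continuous and superharmonic, takes values in $[0,1]$, and is below one outside $\mathcal D_k$. Hence $\psi_{k+1}\le\nu$ on $\mathcal D_k$, for some $\nu<1$ that does not depend on $k$ or $K$. Choose $M\ge0$, also independent of $K$, such that $\beta e^{-M}\le|B|$ on $\mathcal D_{K-1}$. Define
$$\theta_K=|B|,\qquad\theta_k=\beta\exp\big(-M\nu^{K-1-k}\psi_k\big)\quad(k<K).$$

For $k<K$, we have $\theta_k\le\beta\le|w_k|$ outside $\mathcal D_k$. On $\mathcal D_k$, we have $\theta_k\le\theta_{k+1}$ by the choice of $M$ and $\nu$. So this is a chain, and $\theta_1$ can be replaced by its minimum. Thus $\rho\ge\beta\exp(-M\nu^{K-2})$. Letting $K\to\infty$ and then $\beta\uparrow(\kappa-1)/(\kappa+1)$ proves the claim. ∎

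### A.5 Theorem 3.2

Restricting the set of structures cannot increase $\omega_C$, so only the lower bound needs proof.

Let $Y=\gamma(c_a\eta_a+c_b\eta_b)$ and $v_k(y)=p_k\min\{1,y/x_k\}$. By Jensen's inequality, the single price $p_k$ earns at most $C\,\mathbb E[v_k(Y)]$ at level $g=\gamma C$, whatever the seat quotas. Since $\tilde g/g\to1$, it earns at most $C(\mathbb E[v_k(Y)]+o(1))$ at level $\tilde g$.

Consider the informed rule that selects at date 0 a period maximizing $v_k(Y)$ and never changes it. By the law of large numbers and bounded convergence, it earns $C(\mathbb E[\max_kv_k(Y)]+o(1))$. Because $\varepsilon>1$, the lowest price is strictly best for small $Y$. The highest price is strictly best for large $Y$. Therefore
$$\mathbb E\big[\max_kv_k(Y)\big]>\max_k\mathbb E[v_k(Y)].$$

In Step 5 of A.3.2, the measure $\mu_g-\mu_*$ has mass $O(C^{-\lambda}+\delta)=o(1)$. Moreover, $P_*$ was an arbitrary point of the relative interior of $\mathcal L(\mu_*)$, which is dense in that set. We can thus choose $P_0+P_*$ within $o(1)$, in total variation, of the distribution generated by the rule above.

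Revenue per unit of capacity is a function of the counts bounded by $\max_kp_k$. Both structures therefore earn $C(\mathbb E[\max_kv_k(Y)]+o(1))$, and both satisfy weak optimality for large $C$. ∎
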